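# THE GAIN FROM JOINT ESTIMATION IN HIGH-MULTIVARIATE REGRESSION: STATISTICAL AND COMPUTATIONAL LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much can be gained from correlated errors in linear regression with far more responses than observations. The coefficient matrix has $\ell_1$-norm at most $R$, the error variances are at most $\sigma^2$, and the inverse error covariance has absolute row sums at most $\tau^{-2}$. No eigenvalue condition is put on the design, and $\sigma/\tau$ may diverge. With $\lambda^2=\log(\text{dimension})/n$, the minimax covariance-weighted prediction loss is of order $\min(R^2,R\eta\lambda)$, where $\eta=\tau+(R\sigma^2\lambda)^{1/3}$. This lies between $\eta=\tau$ for a known covariance and $\eta=\sigma$ for separate regressions. Under one more condition on the covariance, a boosting method attains $\eta=\tau+\sqrt{\sigma\min(R,\sigma)}$. If the bipartite planted clique conjecture holds, no polynomial-time estimator improves on this by any power of $n$. Feasible generalized least squares thus has a statistical-computational gap, and we identify its exact exponent.

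*Key words and phrases:* Boosting, computational lower bound, generalized least squares, minimax rate, seemingly unrelated regressions.

## 1. Introduction

It has been known since Zellner (1962) that regressions with correlated errors can profit from being fitted together. For a fixed number of responses, estimating the error covariance $\Sigma$ costs nothing asymptotically. Lutz and Bühlmann (2006) considered a number $q$ of responses that grows almost exponentially with the sample size $n$. They proved that multivariate $L_2$Boosting with a given "implementing" covariance $\Gamma$ is consistent if the coefficient matrix has bounded $\ell_1$-norm and $\Gamma^{-1}$ has bounded row sums. They also asked whether jointness pays off, and warned that estimating $\Sigma$ may do harm when $q$ is large. Their simulations showed a clear gain, while their data examples did not.

Many joint estimators have been proposed since, e.g., by Rothman, Levina and Zhu (2010) and Lee and Liu (2012). Jain and Tewari (2015) and Chen and Banerjee (2017) prove gains for alternating schemes when $n$ exceeds $q$. The rates of Molstad (2022) for the multivariate square-root Lasso assume $n>q$ and eigenvalues of $\Sigma$ bounded from above and below. Under such eigenvalue bounds, which are customary also for $q>n$, knowledge of $\Sigma$ can only improve constants. Kotekal and Gao (2023) obtain sharp rates under strong correlation for the one-parameter family of equicorrelated sequence models.

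We answer the question under quantitative versions of the two sparseness assumptions of Lutz and Bühlmann, with $\Gamma$ proportional to the unknown $\Sigma$. In the notation of the abstract, the best worst-case loss is of order $\min(R^2,R\eta\lambda)$, with the following effective noise levels.

| Estimators | $\eta$ |
|---|---|
| knowing $\Sigma$ | $\tau$ |
| not knowing $\Sigma$ | $\eta_{\rm stat}=\tau+(R\sigma^2\lambda)^{1/3}$ |
| not knowing $\Sigma$, polynomial time | $\eta_{\rm poly}=\tau+\sqrt{\sigma\min(R,\sigma)}$ |
| one response at a time | $\sigma$ |

The precise conditions are in Sections 4 and 5. The two middle lines are the main results, and to our knowledge both are new. For example, let $R=\tau=1$, $\sigma=\sqrt n$, and let $q$ be a large power of $n$. Up to factors $n^{o(1)}$, the four losses are $n^{-1/2}$, $n^{-1/3}$, $n^{-1/4}$ and $1$.

The computational bound follows the approach of Berthet and Rigollet (2013), who derived statistical hardness from planted clique. Our hard instances hide a direction of very small noise variance. Related instances appear in Kelner, Koehler, Meka and Rohatgi (2024) for sparse regression, and in Diakonikolas, Hopkins, Pensia and Tiegel (2024) for mean estimation with outliers. Hardness is supported there by low-degree calculations. Here it follows from a reduction, and the data are Gaussian regressions without contamination.

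## 2. Multivariate Linear Regression with Unknown Error Covariance

We observe $n$ i.i.d. copies of $(x,y)$, where
$$y=B^Tx+e,\qquad x\in\mathbb R^p,\quad y,e\in\mathbb R^q .$$
The error $e$ is independent of $x$, with mean zero and positive definite covariance $\Sigma$. In matrix form, $Y=XB+E$.

For a matrix $A$, we write $\|A\|_1$ for the sum and $\|A\|_\infty$ for the maximum of its absolute entries, and $\|A\|_{\rm row}$ for its largest absolute row sum. For a vector $g$, $\|g\|_A^2=g^TAg$. Throughout,
$$\lambda=\sqrt{\log\max(n,p,q)/n}.$$

The parameters $R>0$ and $0<\tau\le\sigma$ may depend on $n$ and are treated as known. We measure accuracy as in Theorem 1 of Lutz and Bühlmann (2006), with $\Gamma=\Sigma/\tau^2$:
$$L(\hat B)=\tau^2\,E_x\big[x^T(\hat B-B)\Sigma^{-1}(\hat B-B)^Tx\big],$$
where $x$ is a new observation. For Gaussian errors, $L/(2\tau^2)$ is the Kullback-Leibler divergence caused by using $\hat B$ in place of $B$. When $\|\Sigma^{-1}\|_{\rm row}\le\tau^{-2}$, $L$ is at most the ordinary squared prediction error. All our lower bounds therefore apply to the latter as well.

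## 3. Boosting with a Learned Implementing Covariance

### 3.1. Boosting with a given weight matrix

Given $N$ observations and a positive semidefinite matrix $W$, which plays the role of $\Gamma^{-1}$, consider
$$Q(B)=(2N)^{-1}\operatorname{tr}\big[(Y-XB)W(Y-XB)^T\big].$$
As in multivariate $L_2$Boosting, each iteration selects one predictor and one response. Unlike that method, we also shrink the previous fit, which gives the algorithm of Frank and Wolfe (1956).

Start with $B^{(0)}=0$. For $m=1,\dots,n$, let $(j,k)$ index an entry of $X^T(Y-XB^{(m-1)})W$ of largest absolute value. Let $D^{(m)}$ have $R$ times the sign of this entry at position $(j,k)$ and zeros elsewhere. Put
$$B^{(m)}=(1-\nu_m)B^{(m-1)}+\nu_mD^{(m)},\qquad \nu_m=2/(m+1).$$
The output is $B^{(n)}$, which satisfies $\|B^{(n)}\|_1\le R$.

### 3.2. The algorithm

Split the data into two halves $(X',Y')$ and $(X,Y)$ of size $N=\lfloor n/2\rfloor$. The constant $K$ is specified in Section 5.

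*Step 1 (pilot).* Boost with $W=I$ on the first half to obtain $\tilde B$. If $R>\sigma$, return $\tilde B$.

*Step 2 (shrinkage).* With $\hat E=Y'-X'\tilde B$ and $\hat\Sigma=\hat E^T\hat E/N$, set
$$\hat\Gamma=(\hat\Sigma+R\sigma I)/(\tau^2+R\sigma).$$

*Step 3 (inversion).* Let $\hat W$ minimize $\|\hat\Gamma W-I\|_\infty$, up to an error $1/n$, over symmetric positive semidefinite $W$ with $\|W\|_{\rm row}\le2K+1$.

*Step 4 (joint fit).* Boost with $W=\hat W$ on the second half and return the result.

Step 2 resembles the shrinkage suggested in Remark 2 of Lutz and Bühlmann (2006); the particular amount $R\sigma$ is what yields the optimal rate. Step 3 is a semidefinite variant of the CLIME estimator of Cai, Liu and Luo (2011). The whole algorithm runs in polynomial time.

## 4. Minimax Rates

We use the following assumptions.

(A1) $\lambda\le1$ and $R\lambda\log^5n\le\sigma$.

(A2) $\|B\|_1\le R$.

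(A3) $\max_k\Sigma_{kk}\le\sigma^2$ and $\|\Sigma^{-1}\|_{\rm row}\le\tau^{-2}$.

(A4) $\max_j|x_j|\le1$.

(A5) $E\exp(g^Te)\le\exp(\kappa^2\|g\|_\Sigma^2/2)$ for all $g\in\mathbb R^q$, with a fixed $\kappa\ge1$.

For the lower bounds only, we add

(A6) $q\ge\max\{p,(n\sigma^2/\tau^2)^8\}$.

Assumption (A1) permits almost exponential dimensions and a growing $R$. Under (A3), each error has variance at most $\sigma^2$, and residual variance at least $\tau^2$ after linear regression on the other errors. Some condition like (A6) is necessary: for a single predictor with values $\pm1$, least squares has expected loss $\tau^2q/n$ for every $\Sigma$. The exponent 8 has not been optimized.

Let $\mathcal G$ be the class of distributions satisfying (A2) and (A3) in which the predictors are independent random signs, the errors are Gaussian, and
$$\|\Sigma(\Sigma+tI)^{-1}\|_{\rm row}\le3\quad\text{for all }t\ge0. \tag{4.1}$$
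These distributions satisfy (A4) and (A5). The restriction (4.1) makes the lower bounds comparable with Section 5. Put
$$r(\eta)=\min(R^2,R\eta\lambda).$$

We say that an estimator *attains* $r$ if $P[L\le Cr]\ge1-C/n$ for all distributions satisfying the stated assumptions, with $C$ depending only on $\kappa$ (and, in Section 5, on $K$). We say that $r$ is a *lower bound* for a family of estimators if each of them satisfies $\sup_{\mathcal G}P[L\ge cr]\ge1/2$ for $n\ge n_0$, with absolute constants $c>0$ and $n_0$. An estimator is *separate* if its $k$th column depends only on $X$ and the $k$th column of $Y$.

We begin with two benchmarks. Their form is familiar from univariate problems (Donoho and Johnstone (1994), Raskutti, Wainwright and Yu (2011)).

**Proposition 1.** *Suppose (A1)-(A5) hold.*

(i) *Boosting with $W=\tau^2\Sigma^{-1}$ attains $r(\tau+R\lambda\log^3n)$. Under (A6), $r(\tau)$ is a lower bound even for estimators that know $\Sigma$.*

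(ii) *A separate estimator attains $r(\sigma)$. Under (A6), $r(\sigma)$ is a lower bound for separate estimators.*

The term $R\lambda\log^3n$ comes from the random design and is negligible when it is at most $\tau$.

**Theorem 1.** *Suppose (A1)-(A5) hold, and let $\eta_{\rm stat}=\tau+(R\sigma^2\lambda)^{1/3}$.*

(i) *There is an estimator, not using $\Sigma$, that attains $r(\eta_{\rm stat})$.*

(ii) *Under (A6), $r(\eta_{\rm stat})$ is a lower bound for all estimators not using $\Sigma$.*

Proofs are in Section 7. The bounds in Theorem 1 match up to constants. The price of the unknown covariance is the additive term $(R^2\sigma\lambda^2)^{2/3}$. For fixed $R$ and $\sigma$, it is of order $(\log q/n)^{2/3}$, however small $\tau$ is.

**Remark 1.** The proof of Theorem 1(i) gives more. Let $\Sigma$ be arbitrary with $\max_k\Sigma_{kk}\le\sigma^2$. Then the bound holds for the $\Gamma^{-1}$-weighted prediction loss, simultaneously for all $\Gamma$ with $\tau^2\Gamma\succeq\Sigma$ and $\|\Gamma^{-1}\|_{\rm row}\le1$.

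## 5. Estimation in Polynomial Time

The estimator in Theorem 1 searches over a very large net. For the algorithm of Section 3.2 we need one more assumption.

(B1) $\|\Sigma(\Sigma+tI)^{-1}\|_{\rm row}\le K$ at $t=R\sigma$, with a fixed $K$.

It ensures that the row sum condition in (A3) persists when white noise is added to the responses. The matrix in (B1) equals $(I+t\Sigma^{-1})^{-1}$. Hence (B1) holds with $K=1$ if $\Sigma^{-1}$ is diagonally dominant, and with $K=2$ if (A3) holds and $R\sigma\le\tau^2/2$. It holds with $K=3$ on $\mathcal G$.

**Theorem 2.** *Under (A1)-(A5) and (B1), the algorithm of Section 3.2 attains $r(\eta_{\rm poly})$, where $\eta_{\rm poly}=\tau+\sqrt{\sigma\min(R,\sigma)}$.*

For the converse, consider an $n_1\times n_2$ matrix of independent fair bits. Under the alternative, the entries in a uniformly chosen $k_1\times k_2$ submatrix are set to one. The bipartite planted clique conjecture (Brennan and Bresler (2020, Conjecture 2.3)) is as follows.

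(B2) If $n_1$ and $n_2$ are polynomial in one another, $k_1=o(\sqrt{n_1})$ and $k_2=o(\sqrt{n_2})$, then no polynomial-time test has both error probabilities tending to zero.

Algorithms may use real arithmetic and draw uniform and Gaussian variables; see Ma and Wu (2015) on discretization.

**Theorem 3.** *Assume (B2). Let $R/\tau=n^\alpha$ and $\sigma/\tau=n^\beta$, where*
$$\beta>0,\qquad \max(-\beta,\beta-1)<\alpha<\beta+1/2,$$
*and let $q$ satisfy (A6) and be bounded by a polynomial in $n$. Then, for every $\varepsilon>0$, no polynomial-time estimator satisfies*
$$\inf_{\mathcal G}P\big[L\le n^{-\varepsilon}r(\eta_{\rm poly})\big]\to1 .$$

Throughout this range, $r(\eta_{\rm poly})$ exceeds $r(\eta_{\rm stat})$ by a power of $n$. For all other exponents allowed by (A1), the two are of the same order, so boosting is minimax optimal there.

### 5.1. Two examples

For $\Sigma_{kl}=\sigma^2\rho^{|k-l|}$ with $0\le\rho<1$, the correlation pattern simulated by Lutz and Bühlmann, (A3) holds with $\tau^2=\sigma^2(1-\rho)/(1+\rho)$. Also (B1) holds with $K=1$.

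If one unobserved covariate acts equally on all responses, then $\Sigma=\sigma^2\{(1-\rho)I+\rho\mathbf 1\mathbf 1^T\}$. Here $\tau^2=\sigma^2(1-\rho)/2$ and $K=1$. Since $2\tau^2\Sigma^{-1}\succeq I-\mathbf 1\mathbf 1^T/q$, the ordinary squared prediction error of the estimators in Theorems 1 and 2 is at most $2L+4R^2/q$. The gains then carry over to the unweighted loss.

## 6. Conclusions

Joint estimation improves the rate even when $\Sigma$ is unknown and $q$ is almost exponential in $n$. For $R$ and $\tau$ of order one, separate regressions are consistent only if $\sigma\lambda\to0$. Boosting replaces $\sigma$ by $\sqrt\sigma$ in the rate, and it is consistent if $\sigma\lambda^2\to0$. By Theorem 1, no method tolerates more noise.

The situation differs when $R$ and $\sigma$ are of order one and $\tau$ is small. The loss can then be lowered from about $n^{-1/2}$ to about $n^{-2/3}$, but under (B2) no efficient method improves the exponent $1/2$. This is a worst-case statement, and particular covariances may allow more.

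We do not know whether (B1) can be dropped from Theorem 2, or whether that theorem holds for $L_2$Boosting without shrinkage of the previous fit. Adaptation to $R$, $\sigma$ and $\tau$ is also left open.

## 7. Proofs

Dividing $y$ by $\tau$, we may assume $\tau=1$. Put $\Theta=\Sigma^{-1}$. Then $\|\Theta\|_{\rm row}\le1$, so $\Theta\preceq I$ and $L(\hat B)\le\|\hat B-B\|_1^2$. We take $n$ large, and "with high probability" means with probability at least $1-C/n$.

### 7.1. Uniform bounds, and the upper bounds in Proposition 1

For arrays with $N$ rows, let $\langle F,G\rangle_{(N)}=\operatorname{tr}(F^TG)/N$, with norm $\|\cdot\|_{(N)}$. The statements below apply to either half of the sample.

Let $W$ be nonrandom and symmetric with $\max_k(W\Sigma W)_{kk}\le\zeta^2$. Products of sub-Gaussian variables are sub-exponential. Bernstein's inequality and a union bound therefore give, with high probability,
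$$\|X^TEW/N\|_\infty\le C\zeta\lambda,\qquad \|(E^TE/N-\Sigma)W\|_\infty\le C\sigma\zeta\lambda. \tag{7.1}$$
Assumption (A1) implies
$$R^2/n\le R^2\lambda^2\log^3n\le R\lambda(R\sigma^2\lambda)^{1/3}\le R\sigma\lambda. \tag{7.2}$$

**Lemma 1.** *With high probability, the following hold.*

(i) *For all $g\in\mathbb R^q$, $\big|\|Eg\|_{(N)}-\|g\|_\Sigma\big|\le\frac12\|g\|_\Sigma+C\sigma\lambda\|g\|_1$.*

(ii) *For all $\Delta\in\mathbb R^{p\times q}$ and all $0\preceq W\preceq I$,*
$$E_x\|\Delta^Tx\|_W^2\le2\langle X\Delta,X\Delta W\rangle_{(N)}+C\|\Delta\|_1^2\lambda^2\log^3n .$$

**Proof.** For (i), we use Theorem 1.4 of Liaw, Mehrabian, Plan and Vershynin (2017). If $A$ has $N$ independent isotropic sub-Gaussian rows and $T$ lies in the unit ball, then with probability at least $1-e^{-u^2}$,
$$\sup_{z\in T}\big|\|Az\|_2-\sqrt N\|z\|_2\big|\le C\{w(T)+u\}.$$
Here $w(T)$ is the Gaussian width, and $C$ depends only on the sub-Gaussian constant. Take $A=E\Sigma^{-1/2}$ and
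$$T=\{\Sigma^{1/2}g:\ \|g\|_\Sigma+C_0\sigma\lambda\|g\|_1\le1\}.$$
Then $w(T)\le\sqrt{2\log(2q)}/(C_0\lambda)\le2\sqrt n/C_0$. For $C_0$ large and $u$ a small multiple of $\sqrt n$, the bound is at most $\sqrt N/2$. Homogeneity gives (i).

For (ii), we use Theorem 1 of Srebro, Sridharan and Tewari (2010) with the loss $f(x)^2$. For a class of functions bounded by one, with worst-case Rademacher complexity $\mathcal R_N$, it gives
$$Ef^2\le2\|f\|_{(N)}^2+C\big(\mathcal R_N^2\log^3N+N^{-1}\log n\big)$$
for all $f$ in the class, with probability at least $1-1/n$. The functions $u^Tx$ with $\|u\|_1\le1$ have $\mathcal R_N^2\le2\log(2p)/N$. Hence, for all $u$,
$$E(u^Tx)^2\le2\|Xu\|_{(N)}^2+C\|u\|_1^2\lambda^2\log^3n.$$
Sum this over the columns $u_k$ of $\Delta W^{1/2}$. If $\Delta_{(j)}$ are the rows of $\Delta$, Minkowski's inequality gives $\sum_k\|u_k\|_1^2\le(\sum_j\|\Delta_{(j)}\|_W)^2\le\|\Delta\|_1^2$. ∎

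**Lemma 2.** *Let $W\succeq0$ be as in (7.1), and let $\Delta$ be the error of boosting with $W$. With high probability,*
$$\langle X\Delta,X\Delta W\rangle_{(N)}\le CR\zeta\lambda+16R^2\|W\|_\infty/n .$$

**Proof.** After $m$ steps, the Frank-Wolfe algorithm is within $2C_Q/(m+2)$ of the minimum over its domain (Jaggi (2013, Theorem 1)). For a quadratic function, $C_Q$ is the largest value of the Hessian form on differences of points of the domain. Here $C_Q\le4R^2\|W\|_\infty$, so
$$\tfrac12\langle X\Delta,X\Delta W\rangle_{(N)}-\langle X\Delta,EW\rangle_{(N)}=Q(B+\Delta)-Q(B)\le8R^2\|W\|_\infty/n.$$
Now use $\|\Delta\|_1\le2R$ and (7.1). ∎

In particular, by (7.2), the pilot satisfies with high probability
$$\|X'(\tilde B-B)\|_{(N)}^2\le CR\sigma\lambda. \tag{7.3}$$

The upper bound in Proposition 1(i) follows from Lemma 2 with $W=\Theta$ and $\zeta=1$, together with Lemma 1(ii).

For Proposition 1(ii), let $\hat b_k$ minimize $\|y_k-Xb\|_{(N)}^2+4\omega\|b\|_1$, where $\omega=C\sigma\lambda$ is the bound on $\|X^TE/N\|_\infty$ from (7.1). Comparison with the true column $b_k$ gives
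$$\|X(\hat b_k-b_k)\|_{(N)}^2+2\omega\|\hat b_k\|_1\le6\omega\|b_k\|_1.$$
Summing over $k$ yields $\|\hat B\|_1\le3R$ and an in-sample error of at most $6\omega R$. Lemma 1(ii) and (7.2) complete the argument.

### 7.2. Proof of Theorem 1(i)

Write $\eta=\eta_{\rm stat}$. If $R<\eta\lambda$, take $\hat B=0$. Otherwise we learn a norm from the first half of the data and use it in a minimum distance estimator of the type in Yatracos (1985).

*A learned norm.* With the pilot residuals $\hat E=Y'-X'\tilde B$, define
$$\|g\|_\circ=\|\hat Eg\|_{(N)}+\eta\|g\|_2+\sigma\lambda\|g\|_1 .$$
By (7.3), $\|(\hat E-E')g\|_{(N)}\le C\sqrt{R\sigma\lambda}\,\|g\|_2$, and $\sqrt{R\sigma\lambda}\le\eta$ because $R\lambda\le\sigma$. By Lemma 1(i), with high probability and for all $g$,
$$c\|g\|_\Sigma\le\|g\|_\circ\le C\big(\|g\|_\Sigma+\eta\|g\|_2+\sigma\lambda\|g\|_1\big). \tag{7.4}$$
For an $N\times q$ matrix $G$ with rows $g_i$, put $\|G\|_\circ^2=N^{-1}\sum_i\|g_i\|_\circ^2$. The dual norm
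$$\|F\|_*=\max\{\langle F,G\rangle_{(N)}:\|G\|_\circ\le1\}$$
satisfies $\|F\|_*\le\|F\|_{(N)}/\eta$.

*The estimator.* Let $d=\lceil R/(\eta\lambda)\rceil\le2R/(\eta\lambda)$. Call a $p\times q$ matrix an atom if it is zero or has a single nonzero entry, equal to $\pm R$. Let $\mathcal N$ be the set of averages of $d$ atoms, so that $|\mathcal N|\le(2pq+1)^d$.

The matrix $B$ is the mean of a random atom. Averaging $d$ independent copies (Maurey's argument) shows that some $B_0\in\mathcal N$ has $\|X(B-B_0)\|_{(N)}^2\le R^2/d$. Thus
$$\|X(B-B_0)\|_*\le\sqrt{R\lambda/\eta}.$$

For each pair $B_1,B_2\in\mathcal N$, choose a $G$ attaining the maximum in $\|X(B_1-B_2)\|_*$. Let $\mathcal T$ be the set of these matrices. Define $\hat B$ as a minimizer over $\mathcal N$ of
$$\Phi(B_1)=\max_{G\in\mathcal T}|\langle Y-XB_1,G\rangle_{(N)}|.$$

*Its error.* Condition on the first half and on $X$, which fixes $\mathcal T$. By (A5) and (7.4), each $\langle E,G\rangle_{(N)}$ is sub-Gaussian with variance proxy $C/N$. So with high probability,
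$$\max_{G\in\mathcal T}|\langle E,G\rangle_{(N)}|\le C\sqrt d\,\lambda\le C\sqrt{R\lambda/\eta},$$
and then $\Phi(B_0)\le C\sqrt{R\lambda/\eta}$. By the choice of $\mathcal T$,
$$\|X(\hat B-B_0)\|_*\le\Phi(\hat B)+\Phi(B_0)\le2\Phi(B_0).$$
Hence $F=X(\hat B-B)$ satisfies $\|F\|_*\le C\sqrt{R\lambda/\eta}$.

Put $\ell=\langle F,F\Theta\rangle_{(N)}$. Every row $f$ of $F$ satisfies
$$\|\Theta f\|_\Sigma\le\|f\|_\Theta,\qquad\|\Theta f\|_2\le\|f\|_\Theta,\qquad\|\Theta f\|_1\le\|f\|_1\le2R.$$
By (7.4),
$$\ell\le\|F\|_*\|F\Theta\|_\circ\le C\sqrt{R\lambda/\eta}\,\big(\eta\sqrt\ell+R\sigma\lambda\big).$$
Solving for $\ell$ gives
$$\ell\le CR\eta\lambda\Big(1+\sqrt{R\sigma^2\lambda/\eta^3}\Big)\le CR\eta\lambda .$$
Lemma 1(ii) and (7.2) yield $L\le CR\eta\lambda$. The only properties of $\Theta\succeq0$ used are $\Theta\Sigma\Theta\preceq\Theta$ and $\|\Theta\|_{\rm row}\le1$, which proves Remark 1 as well. ∎

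### 7.3. Proof of Theorem 2

We always have $L\le4R^2$. This suffices if $R<\sigma\lambda^2$, since then $r(\eta_{\rm poly})=R^2$. If $R>\sigma$, the claim follows from (7.3), Lemma 1(ii) and (7.2).

So let $\sigma\lambda^2\le R\le\sigma$. Put $t=R\sigma$ and $\eta=\sqrt{1+t}\le\eta_{\rm poly}$. Then
$$R\le\eta,\qquad\sigma\lambda\le\eta,\qquad(R\sigma^2\lambda)^{1/3}\le\eta .$$

*The target of Step 3.* Let $W_0=\eta^2(\Sigma+tI)^{-1}$. With $F=\Sigma(\Sigma+tI)^{-1}$ we have $W_0=\Theta F+I-F$, so $\|W_0\|_{\rm row}\le2K+1$. All eigenvalues of $\Sigma$ are at least one, whence
$$\Theta\preceq W_0,\qquad W_0\Sigma W_0\preceq\eta^2I .$$
Let $S=E'^TE'/N$. Expanding $\hat E=E'+X'(B-\tilde B)$ and using (7.1) and (7.3), we get $\|\hat\Sigma-S\|_\infty\le CR\sigma\lambda$ with high probability. Since $\hat\Gamma W_0-I=(\hat\Sigma-\Sigma)W_0/\eta^2$, (7.1) gives
$$\|\hat\Gamma W_0-I\|_\infty\le C(\sigma\eta\lambda+R\sigma\lambda)/\eta^2\le C\sigma\lambda/\eta .$$
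The matrix $W_0$ is feasible in Step 3, and $1/n\le\sigma\lambda/\eta$. Therefore $\|\hat\Gamma\hat W-I\|_\infty\le C\sigma\lambda/\eta$ too. The identity
$$\hat W-W_0=W_0(\hat\Gamma\hat W-I)-(\hat\Gamma W_0-I)^T\hat W$$
now shows that
$$\|\hat W-W_0\|_\infty\le C\sigma\lambda/\eta. \tag{7.5}$$

*The noise level of $\hat W$.* Let $w$ be the $k$th column of $\hat W$. Then
$$w^T\hat\Sigma w\le\eta^2w^T\hat\Gamma w\le\eta^2\big(w_k+C\|w\|_1\sigma\lambda/\eta\big)\le C\eta^2.$$
Thus $w^TSw\le C\eta^2+CR\sigma\lambda\le C\eta^2$. Lemma 1(i) gives $\|w\|_\Sigma\le C\eta+C\sigma\lambda\le C\eta$.

*The joint fit.* Conditionally on the first half, Lemma 2 applies to $\hat W$ with $\zeta=C\eta$. For the final error $\Delta$, we use $\Theta\preceq W_0$ and (7.5) to get
$$\begin{aligned}\langle X\Delta,X\Delta\Theta\rangle_{(N)}&\le\langle X\Delta,X\Delta\hat W\rangle_{(N)}+4R^2\|\hat W-W_0\|_\infty\\&\le C\big(R\eta\lambda+R^2/n+R^2\sigma\lambda/\eta\big).\end{aligned}$$
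Since $R\sigma\le\eta^2$, Lemma 1(ii) and (7.2) give $L\le CR\eta\lambda$. ∎

### 7.4. A family of hard distributions

From now on $X$ denotes the full design, with first column $x_1$, and the predictors are independent random signs. Then $L\ge\|\delta\|_\Theta^2$, where $\delta$ is the first row of $\hat B-B$. Under (A6), $n\lambda^2=\log q$.

Put $\sigma_0^2=\sigma^2/2$. Let $4\le v\le\sigma_0^2$, let $1\le s\le n$ be an integer, and let $0<a\le R/s$. Set
$$h=\lfloor\sigma_0^2s/4\rfloor\ge\sigma_0^2s/8,\qquad J=\lceil\sigma^2s\rceil\ge s+h.$$
For disjoint sets $S$ and $H$ of $s$ and $h$ responses, define $P_{S,H}$ as follows.

- $B_{1k}=a$ for $k\in S$, and all other coefficients vanish.
- The errors $e_k$, $k\in S$, are i.i.d. $N(0,v)$, with average $\bar e_S$.
- For $l\in H$, $e_l=\bar e_S+\sigma_0\xi_l$, with independent standard normal $\xi_l$.
- All other errors are independent centered normal variables with variances in $[1,\sigma^2]$.

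The responses in $H$ carry no signal, but together they reveal the average error on $S$. By the *list* of an estimator we mean the $J$ indices $k$ with the largest $|\hat B_{1k}|$, with ties broken by index.

**Lemma 3.** *$P_{S,H}$ belongs to $\mathcal G$. If the list misses $S\cup H$, then $L\ge sa^2/32$.*

**Proof.** All variances are at most $\sigma^2$. The matrix $\Theta$ is diagonal outside $S\cup H$, and on $S\cup H$ its quadratic form is
$$v^{-1}\sum_{k\in S}\delta_k^2+\sigma_0^{-2}\sum_{l\in H}(\delta_l-\bar\delta_S)^2. \tag{7.6}$$
The absolute row sums are $1/v+2h/(\sigma_0^2s)\le1$ on $S$ and $2/\sigma_0^2\le1$ on $H$. This proves (A3).

To check (4.1), let $u_S$ and $u_H$ be the normalized indicator vectors, and put $\gamma=\sqrt{h/s}$. On vectors supported in $S$ with zero sum, $\Theta$ acts as a scalar, and likewise for $H$. On the span of $u_S$ and $u_H$ it acts as
$$\Theta_0=\begin{pmatrix}1/v+\gamma^2/\sigma_0^2&-\gamma/\sigma_0^2\\-\gamma/\sigma_0^2&1/\sigma_0^2\end{pmatrix}.$$
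Thus each of the two diagonal blocks of $(I+t\Theta)^{-1}$ has the form $f_1I+(f_2-f_1)uu^T$, with $f_1,f_2\in[0,1]$ and $u\in\{u_S,u_H\}$. Its absolute row sums are at most 2. The off-diagonal block is $f\,u_Su_H^T$, where
$$0\le f=\frac{t\gamma/\sigma_0^2}{\det(I+t\Theta_0)}\le\frac{\gamma}{1+\gamma^2},$$
because $\det(I+t\Theta_0)\ge t\operatorname{tr}\Theta_0$. This block adds $f\gamma\le1$ to rows in $S$ and $f/\gamma\le1$ to rows in $H$. Hence (4.1) holds.

Suppose the list misses $S\cup H$. If $|\hat B_{1k}|\le a/4$ throughout $S\cup H$, then $\bar\delta_S\le-3a/4$, and (7.6) is at least $ha^2/(4\sigma_0^2)\ge sa^2/32$. Otherwise $J$ entries outside $S\cup H$ exceed $a/4$ in absolute value, so $L\ge Ja^2/(16\sigma^2)\ge sa^2/16$. ∎

The next lemma is a standard second moment bound.

**Lemma 4.** *Take $b$ independent $N(0,I_n)$ vectors, and add a fixed vector $w$ to the one with a uniformly chosen index $\iota$.*

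(i) *The joint law changes by at most $(e^{\|w\|_2^2}/b)^{1/2}$ in total variation.*

(ii) *Any set of at most $J$ indices, computed from the resulting vectors and independent randomness, contains $\iota$ with probability at most $(Je^{\|w\|_2^2}/b)^{1/2}$.*

**Proof.** Under the unshifted law, the likelihood ratios $\Lambda_i$ for $\iota=i$ are independent, with mean one and second moment $e^{\|w\|_2^2}$. Part (i) follows by bounding $E|b^{-1}\sum_i\Lambda_i-1|$ by the standard deviation. The probability in (ii) equals $b^{-1}\sum_iE[\Lambda_i1\{i\text{ is selected}\}]$, and the Cauchy-Schwarz inequality applies. ∎

### 7.5. The lower bounds in Proposition 1 and Theorem 1

In each argument we form at most $J$ disjoint blocks of $b=\lfloor q/J\rfloor$ responses, and choose one response uniformly and independently from each block. We always have $J\le2n\sigma^2\le2q^{1/8}$, so that
$$J\,(Jq^{1/4}/b)^{1/2}\le6q^{-1/8}\le6/n. \tag{7.7}$$
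It suffices to bound probabilities under this random choice.

*Proposition 1(i).* Take $\Sigma=I$, $a=\min(R,\lambda/2)$ and $J=s=\lfloor R/a\rfloor$. By (A1), $s\le n\sigma^2$. Let $S$ consist of the responses chosen from $s$ blocks, and put $B_{1k}=a$ on $S$ and zero elsewhere.

Condition on $X$ and apply Lemma 4(ii) to each block, with $w=ax_1$ and $\|w\|_2^2\le\frac14\log q$. By (7.7), the list meets $S$ with probability at most $6/n$. If it misses $S$, then either $|\hat B_{1k}|\le a/2$ throughout $S$, or $s$ entries outside $S$ exceed $a/2$ in absolute value. In both cases $L\ge sa^2/4\ge r(1)/16$. ∎

*Proposition 1(ii).* If $\sigma^2<8$, part (i) suffices. Otherwise take $v=\sigma_0^2$, $a=\min(R,\sigma_0\lambda/2)$ and $s=\lfloor R/a\rfloor\le n$. Choose $S$ from $s$ blocks and $H$ from $h$ further blocks. Give the unchosen responses error variance $v$ in the $S$-blocks and $\sigma_0^2+v/s$ elsewhere.

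Given $X$, the rescaled columns of any single block are distributed as in Lemma 4, with $w=ax_1/\sigma_0$ for an $S$-block and $w=0$ for an $H$-block. An index in the list is also among the top $J$ of its own block. For a separate estimator, these top $J$ depend only on $X$ and that block. So the list meets $S\cup H$ with probability at most $6/n$. Lemma 3 and $sa^2\ge r(\sigma)/6$ finish the proof. ∎

*Theorem 1(ii).* If $(R\sigma^2\lambda)^{2/3}<512$, Proposition 1(i) suffices. Otherwise take
$$s=\max\Big\{1,\Big\lfloor\Big(\frac R{\sigma\lambda^2}\Big)^{2/3}\Big\rfloor\Big\},\qquad v=\frac{s\sigma_0^2\lambda^2}{32},\qquad a=\min\Big(\frac Rs,\frac{\lambda\sqrt v}2\Big).$$
By (A1), $s\le\lambda^{-2}\le n$, so $v\le\sigma_0^2$. Also $v\ge(R\sigma^2\lambda)^{2/3}/128\ge4$. If $R\ge\sigma\lambda^2$, then $a=\sqrt s\,\sigma\lambda^2/16$. Otherwise $s=1$ and $a\ge R/16$. In both cases
$$sa^2\ge c\min\{R^2,(R^2\sigma\lambda^2)^{2/3}\}\ge c'\,r(\eta_{\rm stat}).$$

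Choose $S$ and $H$ from blocks as before. Now give the unchosen responses error variance $v$ in the $S$-blocks and $\sigma_0^2$ elsewhere. Let $w\in\mathbb R^n$ contain the $n$ realizations of $\bar e_S/\sigma_0$. Since $E\|w\|_2^2=(\log q)/32$, the event $\|w\|_2^2\le\frac14\log q$ has probability at least $7/8$.

Condition on $X$, $S$ and the data in the $S$-blocks, and suppose this event occurs. The rescaled $H$-blocks are then independent instances of Lemma 4. By (7.7), the list meets $H$ with probability at most $6/n$. By Lemma 4(i), replacing all $H$-blocks by pure noise changes the probability that the list meets $S$ by at most $6/n$.

After this replacement, and given only $X$, the rescaled $S$-blocks are independent instances of Lemma 4, independent of the remaining data. Their shift is $ax_1/\sqrt v$, whose squared norm is at most $\frac14\log q$. So the list then meets $S$ with probability at most $6/n$.

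Altogether, the list meets $S\cup H$ with probability at most $1/8+18/n\le1/2$. Lemma 3 completes the proof. ∎

### 7.6. Proof of Theorem 3

Suppose such an estimator exists. We construct a test that contradicts (B2).

*Parameters.* Put $R_1=\min(R,\sigma)$, $T=\lfloor R/R_1\rfloor\le\sqrt n$, $\mu=1/\log n$, and
$$s=\big\lfloor\mu\sqrt{nR_1/\sigma}\big\rfloor,\qquad\sqrt v=\frac{\sigma_0\mu s}{4\sqrt n},\qquad a=\mu\sqrt{v/n}.$$
The conditions on $\alpha$ and $\beta$ give $s\to\infty$ and $v\asymp\mu^4R_1\sigma\to\infty$. Also $v\le\sigma_0^2$ and $sa\le R_1$. Since $\log q\asymp\log n$,
$$Tsa^2\asymp\mu^7R\sqrt{R_1\sigma/n}\ge c\mu^8\,r(\eta_{\rm poly}). \tag{7.8}$$
Let $h$ and $J$ be as in Section 7.4, and put $m=\lceil n\sigma^2\rceil^2$. The input is an $n\times(m+1)$ bit matrix, possibly with a planted submatrix $S_0\times H_0$ of size $s\times(h+1)$. As $s=o(\sqrt n)$ and $h+1=o(\sqrt m)$, (B2) applies.

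Form $T$ disjoint groups of responses. Each has $q_0=\lfloor q/(2T)\rfloor$ responses of a first type and $q_0$ of a second type. *Pure noise* has variance $v$ for the first type and $\sigma_0^2$ for the second. Responses outside the groups are independent $N(0,1)$ noise.

Call a group *active* if it follows $P_{S,H}$, with $S$ and $H$ uniform subsets of the first and second type and with pure noise elsewhere. Suppose all groups are active and have independent errors. Then $\Sigma$ is block diagonal and $\|B\|_1\le Tsa\le R$. So, given the sets, the distribution lies in $\mathcal G$, and $L$ is the sum of the losses of the groups.

*Step 1: from bits to normal variables.* We use a device of Ma and Wu (2015). Let $\phi$ be the standard normal density, and let $\phi_1$ be the $N(\mu,1)$ density conditioned on $(-\infty,1/(2\mu)]$. For large $n$, $\phi_1\le2\phi$. Replace each one by a draw from $\phi_1$ and each zero by a draw from $2\phi-\phi_1$.

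Under the null, the resulting matrix is standard Gaussian. Under the alternative, given $S_0$ and $H_0$, it is within $o(1)$ in total variation of a standard Gaussian matrix plus $\mu\mathbf 1_{S_0}\mathbf 1_{H_0}^T$. Indeed, each of the polynomially many planted entries contributes at most $\exp(-c\log^2n)$ to the distance.

*Step 2: from the matrix to a regression.* Perform Steps 2 and 3 for each of the $m+1$ columns in turn. Call the current column $z\in\mathbb R^n$, and call the remaining $n\times m$ matrix $M$. Draw the design $X$ and put $u=x_1/\sqrt n$. With independent standard Gaussian matrices $G_1$ of size $n\times n$ and $G_2$ of size $n\times m$, set
$$U=uz^T+(I-uu^T)G_1,\qquad A=\frac{U-\mu u\mathbf 1^T}{4\sqrt n}.$$
Replace $A$ by zero if its operator norm exceeds one. Define
$$Y_1=\sqrt v\,U,\qquad Y_2=\sigma_0\{AM+(I-AA^T)^{1/2}G_2\}.$$
Multiplying by a contraction and then restoring the noise is also used by Brennan and Bresler (2020). Here the contraction is built from the responses $Y_1$ themselves.

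*Step 3: hiding and testing.* Pick a group uniformly. Insert the $n$ columns of $Y_1$ and the $m$ columns of $Y_2$ at uniformly random positions of the first and second type, respectively. Fill the rest of this group with pure noise. Simulate all other groups as active, with the same $X$, and run the estimator.

Form the list of the $J$ largest $|\hat B_{1k}|$ within the picked group. Reject the null if, in any of the $m+1$ rounds, this list contains an inserted position. The test runs in polynomial time.

*The null.* The matrix $U$ is standard Gaussian and independent of $X$. Given $(X,U)$, the matrix $Y_2/\sigma_0$ is standard Gaussian. The picked group is therefore pure noise, and the inserted positions within it are independent of the data. By a union bound and (A6), the probability of rejection is at most
$$(m+1)\,Jm/q_0\le C(n\sigma^2)^5/q\to0 .$$

*The alternative.* Condition on $S_0$ and $H_0$, and consider the round in which $z$ is the first column in $H_0$. Up to $o(1)$ in total variation, $Z=U-\mu u\mathbf 1_{S_0}^T$ is standard Gaussian and independent of $(X,M)$. We have
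$$Y_1=a\,x_1\mathbf 1_{S_0}^T+\sqrt v\,Z,\qquad A=\frac{Z-\mu u\mathbf 1_{S_0^c}^T}{4\sqrt n}.$$
The operator norm of $Z$ is at most $3\sqrt n$ with probability at least $1-e^{-n/2}$, and in that case $A$ is not replaced.

Given $(X,Z)$, the columns of $Y_2$ are then independent and normal with covariance $\sigma_0^2I$. The $h$ planted columns have mean
$$\sigma_0\mu A\mathbf 1_{S_0}=\frac{\sigma_0\mu}{4\sqrt n}Z\mathbf 1_{S_0}=\frac1s\sqrt v\,Z\mathbf 1_{S_0},$$
and the others have mean zero. The right side is exactly the average *error* of the responses in $S_0$. Subtracting $\mu u$ from every column of $U$ has removed the signal without any knowledge of $S_0$.

Consequently, up to $o(1)$ in total variation, all groups are active, and the index of the picked group is independent of the data and of all sets $S$ and $H$. With probability tending to one, $L\le n^{-\varepsilon}r(\eta_{\rm poly})$. By (7.8), the fraction of groups with loss at least $sa^2/32$ is then at most $Cn^{-\varepsilon}\mu^{-8}\to0$.

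By Lemma 3, the list of the picked group therefore meets its $S\cup H$ with probability tending to one. These are inserted positions, so the test rejects. Both error probabilities tend to zero, contradicting (B2). ∎
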